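\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[square,authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Oup}{\Omega^{\uparrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\run}{\mathtt{run}}
\newcommand{\hold}{\mathtt{hold}}
\newcommand{\chk}{\mathtt{check}}
\newcommand{\done}{\mathtt{done}}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}

\title[Attaining a target can require infinite memory]{Attaining a target with probability one by a Borel controller can require infinite memory}
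\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how complex a policy must be if it is to maximize, from every initial state, the probability that a Markov control process hits a target set before a cemetery set. We construct a scalar system with smooth dynamics, two actions, fair-coin noise and a $G_\delta$ safe set, in which one Borel policy hits the target almost surely from every safe state. Yet every Borel, or even limit measurable, controller with finite memory succeeds with arbitrarily small probability from some safe state, although it may randomize and consult a clock. For a smaller safe set, choosing actions by coin tossing is optimal, while every limit measurable deterministic Markov policy fails in the same way. Finite memory is also insufficient for almost sure success in a linear system with fair-coin noise whose target and safe sets are finite unions of polytopes. The proofs use an ultrafilter limit to convert a finitely additive counterexample into a countably additive one.
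\end{abstract}

\maketitle

\section{Introduction}

A solution of a stochastic control problem has two parts: the optimal value, and a rule that achieves it. The state contains everything on which the future depends, so one expects the rule to be a state feedback. This article shows that the expectation can fail completely for one of the simplest criteria.

The criterion is the probability of hitting a target set before leaving a safe set. \citet{CCL} proved that a deterministic stationary policy maximizes it when the action sets are compact and suitably regular, the transition kernel is strongly Feller, and every Markov policy leads to the target or the cemetery in finite time. Systems with discrete or degenerate noise usually violate the second hypothesis, and systems that can loiter in the safe set violate the third. The supremum then need not be attained. The basic question that remains is whether \emph{a maximum that is attained at all is attained by a state feedback}, or at least by a time-varying, randomized or finite-state controller.

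On a countable state space the answer is yes \citep{Orn,Bla}. On a Borel space, \citet{Ork} obtained a stationary policy that is optimal outside a null set of any prescribed measure. We know of no published answer to the question whether that null set can be removed. More is known about the companion problem of uniform \emph{near}-optimality, which goes back to \citet{DS}. There stationary policies suffice on countable spaces but not on arbitrary ones \citep{Orn}, nor on Borel ones \citep{BR}. Markov policies suffice when all transition laws are dominated by one measure \citep{SS}. For two-player games on countable spaces, \citet{KMST} showed that almost sure reachability may be impossible with randomization, a clock and finite memory. Their lower bound needs an opponent who makes infinitely many choices from an infinite set.

We prove a lower bound of the same strength with no opponent. The system is fixed and fully observed, and only the initial state depends on the controller. Theorem~\ref{t:main} does this for a smooth scalar system with two actions. Theorem~\ref{t:coin} shows that when a randomized stationary policy is optimal, its randomization may be indispensable. Theorem~\ref{t:linear} treats a linear system with polyhedral data. All three concern limit measurable controllers, which include the Borel and the analytically measurable ones, and are proved in ordinary set theory (ZFC). Some restriction on measurability is necessary; see Proposition~\ref{p:limits}.

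Three earlier ideas enter the proofs. Lemma~\ref{l:one} adapts the argument behind the examples of \citet{Orn} and \citet{BR}. Choosing a bad instance according to a finitely additive law, so as to defeat all policies at once, is an idea of \citet{DSu}. Lemma~\ref{l:limit} is a form of the ultrafilter Ramsey theorem of \citet{Lou}; see also \citet[Chapter~7]{Tod}. The main new step is Proposition~\ref{p:transfer}. It writes infinitely many finitely additive choices into a single initial state, in such a way that a given measurable controller gains almost nothing from seeing them in advance.

The results are stated in \S\ref{s:results}. In \S\ref{s:disc} we describe the process underlying all the examples and discuss the hypotheses. The proofs occupy \S\ref{s:proofs}, and \S\ref{s:concl} lists two open questions.

\section{Main Results}\label{s:results}

\subsection{Preliminaries}
We write $\N=\{1,2,\dots\}$ and $\Nz=\N\cup\{0\}$. Consider a Markov control process with Borel state space $X$, compact metric action set $A$ and transition kernel $Q$. A \emph{policy} is Borel measurable, and may randomize and depend on the whole history. For Borel sets $O\subseteq K\subseteq X$, let $\tau$ and $\tau'$ be the hitting times of the target $O$ and of the cemetery $X\smallsetminus K$. Put
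\begin{equation}\label{e:problem}
V(\pi,x)=\PP^\pi_x(\tau<\tau',\ \tau<\infty),\qquad V^\star(x)=\sup_\pi V(\pi,x).
\end{equation}
A policy is \emph{optimal} if $V(\pi,x)=V^\star(x)$ for every $x$. Our examples have the form
\begin{equation}\label{e:system}
x_{t+1}=F(x_t,a_t,w_t),
\end{equation}
where the $w_t$ are independent and uniform on $\{0,1\}$.

The \emph{limit $\sigma$-algebra} is the smallest $\sigma$-algebra that contains the Borel sets and is closed under the Suslin operation. It contains the analytic sets, and its members are universally measurable \citep[Appendix~B]{BS}.

\begin{defn}
A \emph{finite-memory controller} $\sigma$ for \eqref{e:system} consists of a finite set $M$ of \emph{modes} and, for each $t\in\Nz$, a limit measurable map $\sigma_t$ from $X\times M$ to the space of probability measures on $A\times M\times M$. At time $t$ a triple $(a_t,m^0,m^1)$ is drawn from $\sigma_t(x_t,m_t)$. The action $a_t$ is applied, and the next mode is $m_{t+1}=m^{w_t}$. We write $V(\sigma,x)$ for the probability in \eqref{e:problem}, maximized over the initial mode.
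\end{defn}

Thus the next mode may depend on the time, the present mode, the action, and the present and next states. The initial mode may depend on the initial state in any way. Taking one mode gives all limit measurable randomized Markov policies.

\subsection{Optimality Requires Infinite Memory}

\begin{theorem}\label{t:main}
There are a map $F:\R\times\{0,1\}\times\{0,1\}\to\R$, of class $C^\infty$ in its first argument, and a nonempty $G_\delta$ set $W\subseteq[0,\infty[$, such that the following hold with $O=\,]-\infty,0[$ and $K=O\cup W$.
\begin{enumerate}[label={\rm(\roman*)}]
\item No trajectory starting in $W$ leaves $K$ before hitting $O$. Some Borel policy $\pi$ has $V(\pi,x)=1$ for all $x\in K$, and is therefore optimal.
\item Every finite-memory controller $\sigma$ satisfies $\inf_{x\in W}V(\sigma,x)=0$.
\item For every sequence $\sigma^0,\sigma^1,\dots$ of finite-memory controllers there is one state $x\in W$ with $V(\sigma^j,x)<1$ for all $j$.
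\end{enumerate}
\end{theorem}

The policy in (i) stores a single integer, so countably many modes suffice. By (iii), it does not help to select the controller, and with it the number of modes, from a countable list after seeing the initial state.

\begin{theorem}\label{t:coin}
For the same $F$ and $O$ there is a nonempty $G_\delta$ set $W_0\subseteq W$ such that the following hold with $K=O\cup W_0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item The policy that chooses each action by tossing a fair coin succeeds with probability one from every state of $K$.
\item Every limit measurable deterministic Markov policy $\sigma$ satisfies $\inf_{x\in W_0}V(\sigma,x)=0$.
\end{enumerate}
\end{theorem}

\subsection{Linear Systems}
The sets $W$ and $W_0$ are intricate. With a continuum of actions the data can be made elementary, at the price of a weaker conclusion.

\begin{theorem}\label{t:linear}
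There are a linear system $x_{t+1}=\mathbf Ax_t+\mathbf Ba_t+\mathbf cw_t$ in $\R^{10}$ with actions in a box in $\R^4$, sets $O\subseteq K$ that are finite unions of rational polytopes, and a Borel set $W_1\subseteq K$, such that:
\begin{enumerate}[label={\rm(\roman*)}]
\item some Borel policy $\pi$ has $V(\pi,x)=1$ for all $x\in W_1$;
\item every finite-memory controller $\sigma$ has $V(\sigma,x)<1$ for some $x\in W_1$.
\end{enumerate}
\end{theorem}

\section{Discussion and Examples}\label{s:disc}

\subsection{The tape process}\label{s:tape}
Both systems encode the following process. A \emph{tape} is a sequence $d\in\TT=\{0,1,2,3\}^{\Nz}$. Cells containing $0$ are \emph{blank}, and the other cells contain \emph{symbols}. Let $\theta$ be the left shift. Number the symbols of a tape $0,1,2,\dots$ from the left. For $b\in\{0,1\}$, let $E_b$ keep the symbols whose number has parity $b$ and replace the others by blanks. Under the action $a\in\{0,1\}$ and the noise $w$, the tape $d$ moves to
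\begin{equation}\label{e:tape}
\begin{cases}
\theta d&\text{if }d_0=0,\\
E_a\theta d&\text{if }d_0=1,\\
E_w\theta d&\text{if }d_0=2,\\
\text{the target}&\text{if }d_0=3.
\end{cases}
\end{equation}
The symbols list the nodes of a binary tree. At a node marked $1$ the controller picks a subtree, and at a node marked $2$ chance does. The other subtree is erased. Blanks only let time pass.

Let $J_n(d)$ be the largest probability of reaching the target within $n$ steps. It depends only on the first $n$ cells, and $J=\sup_nJ_n$ is the largest probability of ever reaching it. Define
\[
\WW=\{d\in\TT \mid J=1\text{ at $d$ and at every tape reachable from }d\}.
\]
This set is invariant until the target is hit. It is a $G_\delta$ because $J$ is lower semicontinuous and the transitions are continuous.

On $\WW$ the following \emph{countdown policy} succeeds almost surely. Find the least $n$ with $J_n(d)\ge1/2$, follow an optimal $n$-step policy with ties broken in favour of action $0$, and repeat. Each round succeeds with conditional probability at least $1/2$. The policy is Borel and remembers only the number of steps left in the round.

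\subsection{Thrifty and equalizing policies}
A policy is optimal exactly when it is thrifty, meaning that its actions conserve $V^\star$, and equalizing, meaning that it does not postpone success forever \citep[\S2.3]{CCL}. In Theorem~\ref{t:main} every action conserves $V^\star$, so every policy is thrifty and the Bellman equation distinguishes no action. The memory is needed solely for equalizing. In particular, no method that synthesizes a Borel feedback from a Lyapunov or supermartingale certificate can handle all of $W$.

Here is the idea of the lower bound. One can build a task that can be completed with probability arbitrarily close to one, but at which a given controller almost always fails. If each failure leads to a new task, success with probability one becomes possible, and we would like every task to be bad for the controller. However, the initial state displays all the tasks. The behaviour of the controller in the first task may depend on all later ones, so the first must be chosen after the second, the second after the third, and so on. An ultrafilter limit will remove this infinite regress.

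\subsection{The role of the hypotheses}
The next statement, a routine consequence of Orkin's theorem, marks two limits of our results.

\begin{proposition}\label{p:limits}\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]
\item If $Q$ is strongly Feller and an optimal policy exists, then a Borel deterministic stationary policy is optimal.
\item In Theorem~\ref{t:main} some feedback $f:W\to\{0,1\}$ succeeds almost surely from every state of $W$. Under the continuum hypothesis, $f$ can be chosen universally measurable.
\end{enumerate}
\end{proposition}

So the strong Feller hypothesis of \citet{CCL} excludes the phenomenon, whereas weak continuity, even with smooth dynamics, does not. Moreover, Theorem~\ref{t:main} cannot be extended to universally measurable controllers in ZFC. Our theorems also concern one controller serving all initial states. For a fixed initial distribution in Theorem~\ref{t:main}, Orkin's theorem provides an optimal feedback.

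\section{Proofs}\label{s:proofs}

\subsection{Tasks that defeat finitely many controllers}
A \emph{task} is a finite or infinite rooted tree with the following properties. Each inner node has two ordered children and is marked $1$ (control) or $2$ (chance). Each leaf is marked $\bullet$ (win) or $\circ$ (repeat). A path chosen by fair coin tosses reaches a leaf almost surely.

Let $\cS$ be the set of tasks. It includes the one-node tasks $\b{}\!\bullet$ and $\circ$, and it contains both principal subtrees of each of its other members. A \emph{strategy} in a task assigns branching probabilities to the control nodes, while chance nodes branch fairly. The \emph{value} of a task is the supremum, over strategies, of the probability of reaching $\bullet$. Put
\begin{align*}
\cG_1&=\{g\in\cS\mid g\text{ has value $1$, and no strategy attains it}\},\\
\cG_2&=\{g\in\cS\mid\text{fair coin tossing in $g$ reaches $\bullet$ with probability at least }1/2\}.
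\end{align*}

A \emph{table} $R$ with mode set $M=\{1,\dots,k\}$ assigns to each task $s\ne\bullet,\circ$ a stochastic matrix $R(s)(b,m'\mid m)$ from $M$ to $\{0,1\}\times M$. We require $b$ to be uniform, for every $m$, if the root of $s$ is a chance node. The dependence on $s$ is arbitrary. A table drives a Markov chain through any task: at a node with subtree $s$, the matrix $R(s)$ selects the child $b$ and the next mode $m'$. Let $u_R(g)$ be the probability that this chain reaches $\bullet$ in $g$, maximized over the initial mode. A table is \emph{pure} if it has one mode and branches deterministically at control nodes.

We write $\langle s,j,s'\rangle$ for a chain of $j$ chance nodes that leads to $s'$ with probability $2^{-j}$, and to a copy of $s$ otherwise.

\begin{lemma}\label{l:one}
For any tables $R_1,\dots,R_k$ and any $\eta>0$, some $g\in\cG_1$ has $u_{R_i}(g)<\eta$ for all $i$.
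\end{lemma}

\begin{proof}
The disjoint union of the mode sets carries a table $R$ with $u_R=\max_iu_{R_i}$, so one table suffices.

Given tasks $g_1,g_2,\dots$ of value $1$, form a ladder $L_1$ as follows. The root of $L_j$ is a control node whose children are $L_{j+1}$ and $\langle g_j,j,\circ\rangle$. Coin tossing leaves the ladder almost surely, so $L_1$ is a task. Leaving at a distant rung shows that its value is $1$. Every exit carries a positive risk, so the value is not attained. Hence $L_1\in\cG_1$. Taking $g_j=\bullet$ shows that $\cG_1\neq\emptyset$.

Suppose that $\alpha=\inf_{\cG_1}u_R$ is positive. Choose $g_j\in\cG_1$ with $(1-2^{-j})u_R(g_j)<\alpha$. Fix an initial mode, and let $p_j$ be the probability of leaving the resulting ladder at rung $j$. The probability of reaching $\bullet$ is at most
\[
\sum_{j\ge1}p_j(1-2^{-j})u_R(g_j)<\alpha .
\]
There are finitely many initial modes, so $u_R(L_1)<\alpha$. This contradicts the definition of $\alpha$.
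\end{proof}

\begin{lemma}\label{l:two}
For any pure tables $R_1,\dots,R_k$ and any $\eta>0$, some $g\in\cG_2$ has $u_{R_i}(g)<\eta$ for all $i$.
\end{lemma}

\begin{proof}
Write $u_i=u_{R_i}$, and note that $\bullet\in\cG_2$. Let $(\alpha_1,\dots,\alpha_k)$ minimize the sum of the coordinates over the closure of $\{(u_1(g),\dots,u_k(g))\mid g\in\cG_2\}$. Suppose that some coordinate, say $\alpha_1$, is positive. Choose $r\in\N$ with $3k\,2^{1-r}<\alpha_1$, and put $\gamma_j=2^{-(j+r-1)}$. Choose $g_j\in\cG_2$ with $u_i(g_j)\le\alpha_i+\gamma_j$ for all $i$.

Let $L_j$ begin with a chain of $r$ control nodes. Choosing child $1$ at all of them \emph{leaves} the ladder for $\langle g_j,j,\circ\rangle$. Choosing child $0$ at any of them leads to $\langle L_{j+1},j+r-1,\bullet\rangle$.

Coin tossing leaves at each rung with conditional probability $2^{-r}$. At rung $j$ it goes directly to $\circ$ with conditional probability $2^{-r-j}$, and directly to $\bullet$ with conditional probability $(1-2^{-r})\gamma_j\ge2^{-r-j}$. Inside each $g_j$, too, $\bullet$ is at least as likely as $\circ$. Hence $L_j\in\cG_2$ for every $j$.

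For all $i$ and $j$ we have
\[
u_i(L_j)\le\sum_{l\ge j}\gamma_l+\sup_{l\ge j}u_i(g_l)\le\alpha_i+3\gamma_j .
\]
If $R_1$ leaves at the first rung of some $L_j$, then $u_1(L_j)\le(1-2^{-j})\alpha_1+\gamma_j$. If it never does, then $u_1(L_1)\le2\gamma_1$. In either case there is $j$ with
\[
\sum_iu_i(L_j)\le\sum_i\alpha_i-2^{-j}\alpha_1+3k\gamma_j<\sum_i\alpha_i,
\]
a contradiction. So all the $\alpha_i$ vanish.
\end{proof}

\subsection{Ultrafilter limits}\label{s:ultra}
Let $\cU$ be an ultrafilter on a set $P$, and put $\Omega=P^{\Nz}$. We need $P$ to be uncountable, so we include the proof of the next lemma.

A \emph{rule} $H$ assigns a member of $\cU$ to every finite sequence in $P$. For a finite sequence $p$ of length $|p|$, put
\[
[p,H]=\{\omega\in\Omega\mid\omega\text{ extends $p$, and }\omega_i\in H(\omega|i)\text{ for all }i\ge|p|\},
\]
where $\omega|i=(\omega_0,\dots,\omega_{i-1})$. These sets are nonempty. The pointwise intersection of finitely many rules is a rule, and $\omega\in[p,H]$ implies $[\omega|j,H]\subseteq[p,H]$ for $j\ge|p|$. So the sets $[p,H]$ form a base of a topology. It is finer than the product of the discrete topologies, which we call the product topology.

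A subset of $\Omega$ has the \emph{Baire property} if it differs from an open set by a meagre set in the finer topology. A map has the Baire property if the preimage of every open set does. In any topological space, the sets with the Baire property form a $\sigma$-algebra closed under the Suslin operation \citep[\S29]{Kec}. Consequently:
\begin{equation}\label{e:baire}
\parbox{0.84\textwidth}{if $h$ is defined on a closed subset of $\Omega$ and is continuous, both in the product topology, then a limit measurable function of $h$ has the Baire property.}
\end{equation}

\begin{lemma}\label{l:limit}
Let $\varphi$ be a map from $\Omega$ to a compact metric space that has the Baire property. There is a point $\bar\varphi$ in the closure of its range such that, for each $\eta>0$, some rule $H$ satisfies $\operatorname{dist}(\varphi,\bar\varphi)<\eta$ on $[\emptyset,H]$.
\end{lemma}

\begin{proof}
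Call $B\subseteq\Omega$ \emph{large at $p$} if it contains some $[p,H]$. If $B$ is large at the extension $pc$ for all $c$ in a member of $\cU$, then $B$ is large at $p$. Indeed, the witnessing rules concern disjoint families of finite sequences and can be combined.

Let $B$ be open and not large at $p$. Whenever $B$ is not large at $p'$, the set
\[
H(p')=\{c\in P\mid B\text{ is not large at }p'c\}
\]
belongs to $\cU$, because $\cU$ is an ultrafilter. Put $H(p')=P$ for all other $p'$. If $\omega\in[p,H]$, then $B$ is not large at any $\omega|j$ with $j\ge|p|$. Since $B$ is open, $\omega\notin B$. Thus, at every $p$, either an open set or its complement is large. Applied to the complement of a closure, this shows that the complement of a nowhere dense set is large at every $p$.

Next let $B_0,B_1,\dots$ be nowhere dense. Choose rules $H_{k,p}$ such that $[p,H_{k,p}]$ misses $B_k$, and put $H(p)=\bigcap_{k\le|p|}H_{k,p|k}(p)$. Every $\omega\in[\emptyset,H]$ lies in $[\omega|k,H_{k,\omega|k}]$ for each $k$, and so lies in no $B_k$. Hence the complement of a meagre set is large at $\emptyset$.

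It follows that, for every set with the Baire property, either the set or its complement is large at $\emptyset$. If the lemma failed, the closure of the range could be covered by finitely many open balls whose preimages are not large at $\emptyset$. The complements of these preimages would be large at $\emptyset$ and would have empty intersection, which is impossible.
\end{proof}

\subsection{Writing the tasks on one tape}
We treat two cases together. In the first, $\cG=\cG_1$ and all tables are admitted. In the second, $\cG=\cG_2$ and only pure tables are admitted. Put $P=\cG\times\N$. By Lemmas~\ref{l:one} and~\ref{l:two}, the sets
\begin{equation}\label{e:filter}
\{(g,n)\in P\mid u_R(g)<\eta,\ n\ge n'\},\qquad R\text{ admitted},\quad\eta>0,\quad n'\in\N,
\end{equation}
have the finite intersection property. Fix an ultrafilter $\cU$ that contains all of them. It does not depend on any controller. Write points of $\Omega$ as $\omega=((g_i,n_i))_{i\in\Nz}$, and let $\Oup$ be the closed set on which $n_{i+1}\ge n_i+3$ for all $i$.

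Number the finite binary words by
\[
N(b_1\cdots b_k)=\sum_{i=1}^k(1+b_i)2^{i-1}.
\]
This is a bijection onto $\Nz$, and $N(vv')=N(v)+2^{|v|}N(v')$. For a word $v$ define the subsequence $\omega^v$ by $\omega^v_j=\omega_{N(v)+2^{|v|}j}$. Then $(\omega^v)^b=\omega^{vb}$, and $\omega^v\in\Oup$ if $\omega\in\Oup$.

Given $s\in\cS$ and $\omega\in\Oup$, attach a task $s_v$ to each word $v$ by $s_\emptyset=s$ and
\[
s_{vb}=\begin{cases}
g_{N(v)}&\text{if }s_v=\circ,\\
\bullet&\text{if }s_v=\bullet,\\
\text{the $b$-th principal subtree of }s_v&\text{otherwise}.
\end{cases}
\]
So a new task begins at each repeat leaf. The task $s_v$ depends only on $s$ and on entries $\omega_i$ with $i<N(v)$. Give $v$ the symbol $2$ if $s_v=\circ$, the symbol $3$ if $s_v=\bullet$, and the mark of the root of $s_v$ otherwise. Let $D(s,\omega)$ be the tape that has the symbol of $v$ in cell $n_{N(v)}-n_0$, for every $v$, and is blank elsewhere. It depends continuously on $\omega$ in the product topology.

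Since $N(bv)=1+b+2N(v)$, the dynamics \eqref{e:tape} have the following property.
\begin{equation}\label{e:selfsimilar}
\parbox{0.84\textwidth}{Let the tape be $D(s,\omega)$ at time $n_0$, with $s\ne\bullet$, and let $E_b$ be applied. Then only blanks are read until time $n_{1+b}$, when the tape is $D(s_b,\omega^b)$.}
\end{equation}

A \emph{response} $\varphi$ with finite mode set $M$ is a family of maps $\varphi_s$, $s\in\cS\smallsetminus\{\bullet\}$, from $\Oup$ to the stochastic matrices from $M$ to $\{0,1\}\times M$. Each $\varphi_s$ must have the Baire property, and must give $b$ the uniform law when the symbol of $s$ is $2$. In the second case we require also that $|M|=1$ and that $\varphi_s$ branch deterministically when the symbol of $s$ is $1$.

Given $\omega\in\Oup$, start the construction above from $s_\emptyset=\circ$. The \emph{chain of $\varphi$} moves from $(v,m)$ to $(vb,m')$ with probability $\varphi_{s_v}(\omega^v)(b,m'\mid m)$. It stops and \emph{wins} on reaching a word with $s_v=\bullet$.

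\begin{proposition}\label{p:transfer}
Let $\varphi^0,\varphi^1,\dots$ be responses, and let $\eps>0$. There is $\omega\in\Oup$ such that:
\begin{enumerate}[label={\rm(\roman*)}]
\item for each $j$, the chain of $\varphi^j$ wins with probability at most $\eps$ when started in any mode at any word $v$ with $s_v=\circ$ and $|v|\ge j$;
\item $\sum_{i\ge1}2^{-(n_i-n_{i-1}-2)}\le\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Measure the distance between matrices by the largest total variation distance between corresponding rows. Put $\eta_k=\eps2^{-k-2}$.

For each $j$ and each $s\ne\bullet,\circ$, extend $\varphi^j_s$ to $\Omega$ by one of its own values. Let $R^j(s)$ be the limit given by Lemma~\ref{l:limit}. The conditions imposed on the values of a response are closed, so $R^j$ is an admitted table. Choose rules $H^j_{s,k}$ with
\begin{equation}\label{e:close}
\operatorname{dist}\bigl(\varphi^j_s,R^j(s)\bigr)<\eta_k\quad\text{on }[\emptyset,H^j_{s,k}].
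\end{equation}

We choose $\omega_i=(g_i,n_i)$ by recursion on $i$. Let $\hat v$ be the word with $N(\hat v)=i$. We impose three conditions.
\begin{enumerate}[label=(\alph*)]
\item For every factorization $\hat v=vv'$ with $s_v\ne\bullet,\circ$, and every $j\le|v|$,
\[
\omega_i\in H^j_{s_v,|v|}\bigl(\omega^v|N(v')\bigr).
\]
\item For every $j\le|\hat v|$, we have $u_{R^j}(g_i)<\eta_{|\hat v|}$.
\item If $i\ge1$, then $n_i\ge n_{i-1}+3$ and $2^{-(n_i-n_{i-1}-2)}\le\eps2^{-i}$.
\end{enumerate}
The task $s_v$ and the sequence $\omega^v|N(v')$ in (a) involve only entries already chosen. By the definition of a rule and by \eqref{e:filter}, conditions (a)--(c) ask $\omega_i$ to lie in finitely many members of $\cU$. So the choice is possible. Condition (c) gives $\omega\in\Oup$ and (ii).

In (a) the entry being chosen is $\omega_i=\omega^v_{N(v')}$. Letting $v'$ range over all words shows that $\omega^v\in[\emptyset,H^j_{s_v,|v|}]$ whenever $s_v\ne\bullet,\circ$ and $j\le|v|$. By \eqref{e:close}, for all such $v$ and $j$,
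\[
\operatorname{dist}\bigl(\varphi^j_{s_v}(\omega^v),R^j(s_v)\bigr)<\eta_{|v|}.
\]

Fix $j$ and a starting point as in (i). Compare the chain of $\varphi^j$ with the chain that uses $R^j(s_v)$ when $s_v\ne\bullet,\circ$, and is unchanged when $s_v=\circ$. A trajectory visits at most one word of each length. So the two chains can be coupled to agree with probability at least $1-\sum_k\eta_k$.

The comparison chain can win only at the end of a task $g_{N(v)}$ that follows a visit to a word $v$ with $s_v=\circ$. Given that visit, (b) bounds the probability of winning in this task by $\eta_{|v|}$, whatever the mode on entry. Hence the comparison chain wins with probability at most $\sum_k\eta_k$. The chain of $\varphi^j$ therefore wins with probability at most $2\sum_k\eta_k=\eps$.
\end{proof}

For $\omega\in\Oup$, let $d(\omega)$ be the tape consisting of $n_0$ blanks followed by $D(\circ,\omega)$.

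\begin{lemma}\label{l:good}
In both cases $d(\omega)\in\WW$. In the second case, choosing actions by fair coin tosses reaches the target almost surely from $d(\omega)$.
\end{lemma}

\begin{proof}
By \eqref{e:selfsimilar}, every tape reachable from $d(\omega)$ consists of finitely many blanks followed by some $D(s_v,\omega^v)$. From there, coin tossing almost surely reaches a leaf of the current task. A leaf $\bullet$ leads to the target. After a leaf $\circ$, a task from $\cG$ begins. In the first case this task has value $1$, so $J=1$. In the second case, coin tossing completes each successive task almost surely and wins it with conditional probability at least $1/2$. It therefore reaches the target almost surely from every reachable tape.
\end{proof}

\subsection{Proofs of Theorems \ref{t:main} and \ref{t:coin}}
We first embed the tape process in the line. Put $\lambda_j=10^{-(j+1)!}$ and
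\[
\iota(k,d)=k+\sum_{n\ge0}d_n\lambda_{n+2k},\qquad k\in\Nz,\ d\in\TT.
\]
If $d$ and $\tilde d$ first differ in cell $n$, then
\begin{equation}\label{e:scale}
\tfrac12\lambda_{n+2k}\le|\iota(k,d)-\iota(k,\tilde d)|\le4\lambda_{n+2k}.
\end{equation}
Thus $\iota$ is a homeomorphism of $\Nz\times\TT$ onto a closed set $Z\subseteq\bigcup_k[k,k+0.4]$. Define $F(\iota(k,d),a,w)=-1$ if $d_0=3$. Otherwise define it to be $\iota(k+1,d')$, where $d'$ is the successor of $d$ in \eqref{e:tape}.

Suppose that $d$ and $\tilde d$ first differ in a cell $n\ge1$. Then either both move to the target, or their successors agree before cell $n-1$. So their images under $F(\cdot,a,w)$ are at distance at most
\[
4\lambda_{n+2k+1}=4\lambda_{n+2k}^{\,n+2k+2}.
\]
Together with \eqref{e:scale}, this shows that $|F(x,a,w)-F(y,a,w)|=o(|x-y|^r)$ as $|x-y|\to0$, for every $r$, uniformly on compact subsets of $Z$. Whitney's extension theorem \citep{Whi}, with all derivatives prescribed to be zero on $Z$, extends such a function to a $C^\infty$ function on $\R$. This defines $F$.

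Next we associate a response with each finite-memory controller $\sigma$. Start the system at time $n_0$ in the state $\iota(n_0,D(s,\omega))$ and the mode $m$. Let $\varphi_s(\omega)(b,m'\mid m)$ be the probability that $E_b$ is applied and that the mode at time $n_{1+b}$ is $m'$.

For fixed $(n_0,n_1,n_2)$, this probability is a polynomial in finitely many values of the $\sigma_t$, taken at states that depend continuously on $\omega$. So $\varphi_s$ has the Baire property by \eqref{e:baire}. If $\sigma$ is deterministic and Markov, then $\varphi$ meets the requirements of the second case. By \eqref{e:selfsimilar}, the system started at time $0$ in $\iota(0,d(\omega))$, observed at the times when it reads a symbol, is exactly the chain of $\varphi$ started at the empty word.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $W=\iota(\Nz\times\WW)$, a $G_\delta$ set that is nonempty by Lemma~\ref{l:good}. Assertion (i) follows from the invariance of $\WW$ and the countdown policy of \S\ref{s:tape}.

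For (ii), work in the first case and apply Proposition~\ref{p:transfer} with every $\varphi^j$ equal to the response of $\sigma$. Then $x=\iota(0,d(\omega))$ lies in $W$, and $V(\sigma,x)\le\eps$.

For (iii), let $\varphi^j$ be the response of $\sigma^j$, take $\eps=1/2$, and define $x$ in the same way. Given the past, the chain of $\varphi^j$ induces a strategy in each task that it enters. No strategy wins a task of $\cG_1$ almost surely. So with positive probability the chain does not win in any of its first $j$ tasks. On this event it either remains in one of them forever, or reaches a word $v$ with $s_v=\circ$ and $|v|\ge j$. From such a word it fails with probability at least $1/2$. Hence $V(\sigma^j,x)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:coin}]
Let $W_0$ be the set of states in $Z$ from which coin tossing hits $O$ almost surely. The hitting probability is lower semicontinuous on $Z$, so $W_0$ is a $G_\delta$. Coin tossing gives each successor positive probability. Hence every successor of a state of $W_0$ lies in $W_0\cup O$. This proves (i) and the inclusion $W_0\subseteq W$.

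For (ii), apply Proposition~\ref{p:transfer} in the second case to the response of $\sigma$. The state $x=\iota(0,d(\omega))$ lies in $W_0$ by Lemma~\ref{l:good}, and $V(\sigma,x)\le\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{t:linear}}
We let the controller perform the erasures, and verify its work with a small positive probability.

\smallskip\noindent\emph{The system.}
Encode tapes by $\kappa(d)=\sum_{n\ge0}2d_n8^{-n-1}$. For $i=0,\dots,3$ put $I_i=[2i/8,(2i+1)/8]$, and put $Sy=8y-2i$ for $y\in I_i$. Then $\kappa(d)\in I_{d_0}$ and $S\kappa(d)=\kappa(\theta d)$. Moreover, $\kappa(d)$ is the only point whose $S$-orbit visits $I_{d_0},I_{d_1},\dots$ in turn.

A \emph{configuration} is a point $z=(\ell,y,y',y'')$ of the box $A=[0,5]\times[0,1]^3$. The six integer values of $\ell$ are named $\run$, $\hold_0$, $\hold_1$, $\chk_0$, $\chk_1$ and $\done$. For a bit $c$, the set $\Gamma(z,c)$ of permitted successors is given by the following list, and is empty in all cases not listed.
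\begin{itemize}[label=$\circ$]
\item Let $z=(\run,y,0,0)$. If $y\in I_0$, the successor is $(\run,Sy,0,0)$. If $y\in I_3$, it is $(\done,0,0,0)$. If $y\in I_1$, it is any $(\hold_b,r,Sy,r)$ with $b\in\{0,1\}$ and $r\in[0,1]$. If $y\in I_2$, it is any such configuration with $b=c$.
\item Let $z=(\hold_b,y,y',y'')$. If $y\in I_0$, the successor is $(\hold_b,Sy,y',y'')$ when $c=1$, and $(\run,Sy,0,0)$ when $c=0$. If $y\in I_1\cup I_2\cup I_3$, it is $(\chk_b,0,y',y'')$.
\item Let $z=(\chk_b,0,y',y'')$ with $y'\in I_i$, and with $y''\in I_i$ if $b=0$ and $y''\in I_0$ if $b=1$. When $c=1$, the successor is $(\done,0,0,0)$. When $c=0$, it is $(\chk_{b'},0,Sy',Sy'')$, where $b'=b$ if $i=0$ and $b'=1-b$ otherwise.
\end{itemize}
The state is $x_t=(z_{t-1},c_{t-1},z_t,c_t)\in\R^{10}$, and the dynamics are
\[
x_{t+1}=(z_t,c_t,a_t,w_t),\qquad a_t\in A,
\]
which are linear. Let $K$ consist of the points $(z,c,z',c')$ with $c,c'\in\{0,1\}$ and $z'\in\Gamma(z,c)$. Let $O$ be the subset on which $z'=(\done,0,0,0)$. Both are finite unions of rational polytopes. Put
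\[
x(d)=\bigl((\run,\kappa(d)/8,0,0),\,0,\,(\run,\kappa(d),0,0),\,0\bigr),
\]
and let $W_1=\{x(d)\mid d\in\WW,\ d_0=0\}$. This is a Borel subset of $K$.

\smallskip\noindent\emph{Honest play.}
Call an action \emph{honest} if it is a permitted successor and if, when it moves from $(\run,\kappa(d),0,0)$ to $(\hold_b,r,\cdot,r)$, it has $r=\kappa(E_b\theta d)$. Under honest play the register $y$ follows the tape process, with noise $c_t$, until the target is hit or a check begins. A check compares $y''$ with the erased version of $y'$, one cell at a time. After honest play it never fails, and so ends in the target almost surely. The honest implementation of the countdown policy proves (i).

Conversely, a policy that succeeds almost surely from $x(d)$ is almost surely honest. Indeed, consider the first dishonest action. If it is not permitted, the state leaves $K$. If it supplies a wrong $r=0$, the register $y$ stays at $0$ and the target is never hit. If it supplies a wrong $r>0$, the orbit of $r$ leaves $I_0$ after finitely many steps. With positive probability the hold lasts until then, and either no successor exists or a check begins. With positive probability the check continues up to the first discrepancy, where the state leaves $K$.

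\smallskip\noindent\emph{The lower bound.}
Given $\sigma$, define an honest controller $\hat\sigma$ by replacing each action with the honest one and keeping the mode updates. There are two honest actions only when $\ell=\run$ and $y\in I_1$. In that case take $b=1$ if the original action has first coordinate $\hold_1$, and $b=0$ otherwise. If $\sigma$ succeeds almost surely from $x(d)$ in some initial mode, then it is almost surely honest, and so $\hat\sigma$ succeeds almost surely too.

Suppose that successive symbols are read at times $n$ and $n'$. Call the intervening hold \emph{short} if one of $c_{n+1},\dots,c_{n'-2}$ is $0$. Given the past up to the choice of $b$, this fails with probability $2^{-(n'-n-2)}$. After a short hold, both $z_{n'-1}$ and $z_{n'}$ are of type $\run$ and are determined by the current tape. The only other information carried into time $n'$ is the triple $(m^0,m^1,c_{n'-1})$, where $(m^0,m^1)$ was drawn at time $n'-1$. The coin $c_{n'}$ is independent of all this.

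Regard this triple as a mode in the finite set $M\times M\times\{0,1\}$. Start $\hat\sigma$ at time $n_0$ with the tape $D(s,\omega)$ and such a mode. Let $\varphi_s(\omega)(b,m'\mid m)$ be the probability of $b$, multiplied by the conditional probability of the mode $m'$ at time $n_{1+b}$ given $b$ and a short hold. For fixed $(n_0,n_1,n_2)$, this is a Borel function of finitely many values of the $\sigma_t$, taken at states that depend continuously on $\omega$. By \eqref{e:baire}, $\varphi$ is a response.

Apply Proposition~\ref{p:transfer} in the first case, with every $\varphi^j=\varphi$ and $\eps=1/4$. Then $x(d(\omega))\in W_1$ by Lemma~\ref{l:good}, since $n_0\ge1$. From this state, the process under $\hat\sigma$ can be coupled with the chain of $\varphi$ until the first hold that is not short. The hold preceding the word numbered $i$ fails to be short with probability at most $2^{-(n_i-n_{i-1}-2)}$. So such a hold ever occurs with probability at most $1/4$. The chain wins with probability at most $1/4$. Thus $\hat\sigma$ succeeds with probability at most $1/2$, and $V(\sigma,x(d(\omega)))<1$. \qed

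\subsection{Proof of Proposition \ref{p:limits}}
We use the theorem of \citet{Ork}: if a positive bounded dynamic programming problem on Borel spaces has an optimal policy, then for every probability measure $\mu$ on the states some Borel deterministic stationary policy is optimal at $\mu$-almost every state. Problem \eqref{e:problem} is of this kind, with reward $Q(O\mid x,a)$ until the process leaves $K\smallsetminus O$.

(i) Let $(x_i,a_i)_{i\in\N}$ be dense in $X\times A$, and put $\mu=\sum_i2^{-i}Q(\cdot\mid x_i,a_i)$. By the strong Feller property, every $\mu$-null Borel set is null for every $Q(\cdot\mid x,a)$. Choose $f$ that is optimal on a Borel set $B$ with $\mu(B)=1$.

The function $V^\star$ is Borel, being the value of a Borel policy. So $\int V^\star(y)\,Q(dy\mid x,a)$ is continuous in $(x,a)$ and has a Borel maximizer $a=h(x)$. On $K\smallsetminus O$ the maximum is at least $V^\star(x)$. Use $f$ on $B$ and $h$ elsewhere. From time $1$ onwards the state lies in $B$ almost surely, so this stationary policy is optimal.

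(ii) List the Borel probability measures on $W$ as $(\mu_\xi)_{\xi<2^{\aleph_0}}$. Choose Borel feedbacks $f_\xi$ such that the Borel set $W^\xi$ of states in $W$ from which $f_\xi$ succeeds almost surely has $\mu_\xi$-measure one. The point masses show that these sets cover $W$. Under $f_\xi$, both successors of a state in $W^\xi$ lie in $W^\xi\cup O$.

Let $\xi(x)$ be the least index with $x\in W^\xi$, and put $f(x)=f_{\xi(x)}(x)$. Along a trajectory that avoids $O$, the ordinals $\xi(x_t)$ do not increase. So from some time on, the trajectory follows a single $f_\xi$ from a state of $W^\xi$. There are only countably many finite histories from a given initial state, so such trajectories have probability zero. Under the continuum hypothesis each $\xi$ has countably many predecessors. Then $f$ is Borel on $W^\xi$, and hence $\mu_\xi$-measurable for every $\xi$. \qed

\section{Conclusions and Future Work}\label{s:concl}

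Without the strong Feller property, the existence of an optimal policy does not imply the existence of a measurable optimal feedback in the Borel or the limit measurable sense. Randomization, a clock and finite memory together do not close the gap, even for a smooth scalar system in which no action loses value.

Two questions remain. The first is whether ZFC alone proves that a universally measurable stationary optimal policy exists whenever an optimal policy does. The second is whether Theorem~\ref{t:linear} can hold with convex target and safe sets.

\end{document}
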